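# Sample-wise Constrained Learning over a Whole Data Distribution: Almost Sure KKT Convergence of the Stochastic Penalty Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lanzillotta et al. (2026) proved that a sequential quadratic penalty method, whose smooth subproblems are solved to stationarity in expectation, almost surely has one limit point that is a KKT point if it satisfies an extended LICQ. We analyze the stochastic iteration itself, with no accuracy requirement on the subproblems. The penalty may be linear or quadratic, the functions may be nonconvex and nonsmooth, and the constraints may range over the whole support of a data distribution. One sample per step is enough. For tame problems, which include ReLU networks, and for all but countably many constraint thresholds, almost every bounded run obeys a dichotomy: either all its limit points are KKT points, or all are infeasible stationary points of the violation. No constraint qualification is assumed. The steps $\eta_k$ and penalties $\tau_k$ need only satisfy $\tau_k\to\infty$, $\sum_k\eta_k=\infty$ and $\eta_k\tau_k\log k\to0$, and the last condition cannot be relaxed to boundedness. In the first alternative, with the linear penalty and a suitable schedule, the average probability that a fresh sample violates its constraints is $O(\log^2k/k)$.

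## 1 Introduction

A learned model often has to meet a specification on each input separately. A watermarking network, for example, should keep the distortion of every image below a chosen level. If $x$ denotes the weights and the data $\xi$ have law $\mu$ with support $\Xi$, the training problem is

$$
\min_{x\in\mathbb R^n}\ f(x)=\int c_0(x,\xi)\,d\mu(\xi)\qquad\text{s.t.}\quad c_i(x,\xi)\le B\quad\forall\,\xi\in\Xi,\ i=1,\dots,m. \tag{1}
$$

Lanzillotta et al. (2026) studied the case of a finite training set. Their main result (Theorem 3) concerns smooth functions and the quadratic penalty function $P_\tau$. It assumes that points $x^k$ in a compact set satisfy $\mathbb E\|\nabla P_{\tau_k}(x^k)\|\to0$ with $\tau_k\to\infty$. It concludes that, almost surely, some limit point is a KKT point provided the gradients of its active and violated constraints are linearly independent (E-LICQ).

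They obtain this hypothesis from the strong growth condition, using inner loops whose lengths depend on unknown constants. Their experiments instead use ReLU networks, a linear penalty and one epoch per subproblem. They leave nonsmooth penalties open, and they note that nothing is guaranteed out of sample.

Sampling constraints while increasing a penalty was proposed for semi-infinite programs by Tadić et al. (2006). Rates were obtained by Fercoq et al. (2019) and Nedić and Tatarenko (2023). To our knowledge, these guarantees all rely on convexity.

The closest nonconvex stochastic results concern finitely many constraints. For smooth expectation constraints, Choudhary et al. (2023) prove almost sure convergence of a method based on convex subproblems. In the same setting, Curtis et al. (2026) give complexity bounds for a single-loop quadratic penalty method under a regularity condition. Yang et al. (2025) treat weakly convex problems with a fixed exact penalty. For nonsmooth networks, Xiao et al. (2024) prove stationarity for a fixed penalty function, which is exact under a regularity condition, and Bosák et al. (2026) prove stationarity without feasibility or complementarity. Melcher and Yazdandoost Hamedani (2026) allow a continuum of nonconvex constraints, but need concavity in the index variable.

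Problem (1) does not reduce to the finite setting. Even for linear constraints, it can happen that no finite penalty is exact, and that aggregating the constraints into an expectation destroys all KKT points (Example 1). We therefore let $\tau_k$ diverge and follow the iteration on a random clock, which advances at each step by the expected total weight of the sampled gradients. On this clock the drift is bounded and the noise vanishes.

Sections 2 and 3 describe the problem and the method, Section 4 states the results, and Section 5 gives examples. The proofs are in the appendices. Our contributions are the following:

- we obtain the KKT conclusion of Lanzillotta et al. for the iteration itself, without strong growth or an inner stopping rule, and with a Mangasarian–Fromovitz condition in place of E-LICQ (Theorem 1);
- we cover linear penalties, backpropagation through nonsmooth networks, momentum, and a continuum of constraints;
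- for tame problems we describe *every* limit point, with no constraint qualification, for all but countably many thresholds $B$ (Theorem 2);
- we prove a rate for the probability of violation on fresh data (Corollary 1);
- we show that the conditions on the steps and penalties are sharp (Examples 2 and 3).

The analysis uses the differential inclusion method (Benaïm et al., 2005; Davis et al., 2020), conservative fields (Bolte and Pauwels, 2021) and their integrals (Bolte et al., 2023). The clock is related to the time change of Kurtz (1990) for constrained Markov processes. The limiting dynamics resemble those of switching subgradient methods (Polyak, 1967; Mikhalevich et al., 1987). Excluding exceptional thresholds is an idea of Bolte et al. (2018), who treated finitely many smooth constraints.

## 2 Problem Statement

Throughout, $\Xi$ is a compact metric space and $\mu$ is a Borel probability measure with support $\Xi$. A training set corresponds to a finite $\Xi$. We write $S$ for the feasible set of (1).

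**Definition 1** (Bolte and Pauwels, 2021). Let $D$ be a locally bounded set-valued map with nonempty values and closed graph. It is *conservative* for a locally Lipschitz function $\varphi$ if, along every Lipschitz curve $y$, for almost every $t$,
$$(\varphi\circ y)'(t)=\langle w,y'(t)\rangle\qquad\text{for all }w\in D(y(t)).$$

**Assumption 1.** For $i=0,\dots,m$, the function $c_i$ is continuous. There is a locally bounded map $D_i:\mathbb R^n\times\Xi\rightrightarrows\mathbb R^n$ with closed graph such that $D_i(\cdot,\xi)$ is conservative for $c_i(\cdot,\xi)$ for every $\xi$. The algorithm uses a Borel selection $d_i(x,\xi)\in D_i(x,\xi)$.

The selection may be a continuous gradient or the output of backpropagation. For a map $w:U\to\mathbb R^n$ that is bounded on bounded sets, put
$$\mathcal K[w](x)=\operatorname{conv}\{\lim_r w(y_r):\ y_r\in U,\ y_r\to x\}.$$
This set is compact and convex, and it is empty outside the closure of $U$. By Carathéodory's theorem, $\mathcal K[w]$ has closed graph. Define
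$$u(x)=\int d_0(x,\xi)\,d\mu,\qquad D_f=\mathcal K[u],$$
$$C(x)=\operatorname{conv}\bigcup\{D_i(x,\xi):\ i\ge1,\ \xi\in\Xi,\ c_i(x,\xi)\ge B\}.$$

**Definition 2** (KKT conditions). A point $x\in S$ is a *KKT point* if $0\in D_f(x)+\operatorname{cone}C(x)$, where $\operatorname{cone}\emptyset=\{0\}$.

For smooth data this is the classical condition: $-\nabla f(x)$ is a nonnegative combination of finitely many gradients of active constraints.

**Definition 3** (E-MFCQ). The *extended Mangasarian–Fromovitz constraint qualification* holds at $x\in\mathbb R^n$ if $0\notin C(x)$.

E-LICQ implies E-MFCQ. Unlike E-LICQ, E-MFCQ can hold when more than $n$ constraints are active or violated.

## 3 A Sequential Penalty Approach without an Inner Stopping Rule

Fix $p\in\{1,2\}$ and let $\psi(s)=\max\{0,s\}^p/p$, with the convention $\psi'(0)=0$. The penalty function is $P_\tau=f+\tau V$, where $V$ is the first of the following quantities:
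$$V(x)=\sum_{i=1}^m\int\psi(c_i-B)\,d\mu,\qquad \lambda(x)=\sum_{i=1}^m\int\psi'(c_i-B)\,d\mu,\qquad v(x)=\sum_{i=1}^m\int\psi'(c_i-B)\,d_i\,d\mu.$$
All integrands are evaluated at $(x,\xi)$. We add a subscript $B$ when the threshold varies.

At step $k$ the method draws a mini-batch of any size and computes the batch average $G_k$ of
$$d_0(x^k,\xi)+\tau_k\sum_{i=1}^m\psi'\big(c_i(x^k,\xi)-B\big)\,d_i(x^k,\xi).$$
With $x^{-1}=x^0$ and a momentum parameter $\beta\in[0,1)$, it then sets
$$x^{k+1}=x^k-\eta_kH_kG_k+\beta(x^k-x^{k-1}). \tag{2}$$
Plain SGD is the case $H_k=I$, $\beta=0$. Let $\mathcal F_k$ denote the history before the $k$th batch is drawn.

**Assumption 2.** The batch size, $\eta_k>0$, $\tau_k\ge1$ and the symmetric matrix $H_k$ are $\mathcal F_k$-measurable. Given $\mathcal F_k$, each sample has law $\mu$. Almost surely,
$$\tau_k\to\infty,\qquad\sum_k\eta_k=\infty,\qquad\eta_k\tau_k\log k\to0, \tag{3}$$
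and, for a constant $\kappa\ge1$, we have $\kappa^{-1}I\preceq H_k\preceq\kappa I$ and $\|H_{k+1}-H_k\|\le\kappa\eta_k$.

A sequential penalty method is obtained by keeping $\tau_k$ constant over blocks of steps. A block may be one epoch or a single step, and the parameters may be chosen adaptively.

To describe limit points, let $D_V=\mathcal K[v]$ and $A=\mathcal K[v/\lambda]$, where $v/\lambda$ is defined on $\mathbb R^n\setminus S$. Put
$$\Phi(x)=\begin{cases}\operatorname{conv}\big(D_f(x)\cup A(x)\big),&x\in S,\\ A(x),&x\notin S.\end{cases}$$

**Definition 4.** A point $x$ is *stationary* if $0\in\Phi(x)$, and *degenerate* if $0\in A(x)$. We write $Z$ for the set of nondegenerate stationary points.

**Lemma 1.** *Under Assumption 1, the following hold.*

(a) *$S=\{V=0\}=\{\lambda=0\}$, and $\lambda$ is lower semicontinuous.*

(b) *$D_f$ and $D_V$ are conservative for $f$ and $V$. Along any Lipschitz curve $(y(t),B(t))$,*
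$$\tfrac{d}{dt}V_{B}(y)=\langle v_B(y),y'\rangle-\lambda_B(y)B'\quad\text{for a.e. }t.$$

(c) *$A(x)\subseteq C(x)$. If $x\notin S$, each element of $A(x)$ is a positive multiple of an element of $D_V(x)$, and conversely.*

(d) *$\Phi$ has closed graph. If $y_r\to x$ and $\tau_r\to\infty$, every cluster value of $\dfrac{u(y_r)+\tau_rv(y_r)}{1+\tau_r\lambda(y_r)}$ lies in $\Phi(x)$.*

*Proof.* See Appendix A. ∎

A point of $Z$ is feasible and satisfies $0\in D_f(x)+\operatorname{cone}A(x)$. By (c), **every point of $Z$ is a KKT point**, and E-MFCQ excludes degeneracy. An infeasible point is degenerate exactly when $0\in D_V(x)$.

## 4 Convergence Analysis

We first specify the problems covered. For o-minimal structures and definability we refer to van den Dries (1998).

**Definition 5.** The problem is *tame* if, in some o-minimal structure on the real field, the maps $x\mapsto(f,u)(x)$ and $(x,B)\mapsto(V_B,\lambda_B,v_B)(x)$ are definable on every ball.

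This holds in two main situations:

1. $\Xi$ is finite, and all $c_i(\cdot,\xi)$ and $d_i(\cdot,\xi)$ are definable in one structure.
2. $\Xi\subseteq\mathbb R^d$, $\mu$ has a globally subanalytic density, and all $c_i,d_i$ are globally subanalytic on each set $\{\|x\|\le R\}\times\Xi$.

The second case follows from Cluckers and Miller (2011, Theorem 1.3): if $F$ is globally subanalytic and each $F(z,\cdot)$ is integrable, then $z\mapsto\int F(z,\xi)\,d\xi$ is definable in $\mathbb R_{\rm an,exp}$. Both cases allow backpropagation through affine layers, ReLU, max-pooling, sigmoids and softmax cross-entropy.

**Assumption 3.** At least one of the following holds:

(a) $\Xi$ is finite;

(b) for $i\ge1$, each $c_i(\cdot,\xi)$ is $C^1$ and $D_i=\{\nabla_xc_i\}$;

(c) the problem is tame.

The setting of Lanzillotta et al. satisfies both (a) and (b). Case (b) places no further condition on $\mu$.

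**Lemma 2.** *Under Assumptions 1 and 3, every Lipschitz curve $y$ in $S$ satisfies, for almost every $t$,*
$$\langle a,y'(t)\rangle=0\qquad\text{for all }a\in A(y(t)).$$

**Lemma 3.** *Let the problem be tame and satisfy Assumption 1, and let $Q$ be a closed ball.*

(a) *$f$ takes finitely many values on $Z\cap Q$, and $V$ takes finitely many values on $\{x\in Q:0\in D_V(x)\}$.*

(b) *There are only finitely many $B$ for which $S_B\cap Q$ contains a degenerate point.*

(c) *For almost every $q\in\mathbb R^n$, replacing $(c_0,d_0)$ by $(c_0-\langle q,x\rangle,\,d_0-q)$ makes $Z\cap Q$ finite.*

*Proof.* Both lemmas are proved in Appendix B. ∎

### 4.1 The iteration on its intrinsic clock

Define
$$h_k=\eta_k\big(1+\tau_k\lambda(x^k)\big),\qquad t_k=\sum_{j<k}h_j,\qquad w_k=\frac{u(x^k)+\tau_kv(x^k)}{1+\tau_k\lambda(x^k)}.$$
Then $\eta_kH_kG_k=h_kH_kw_k+e_k$, where $e_k$ has zero conditional mean. Since $h_k\ge\eta_k$, we have $t_k\to\infty$. The clock is used only in the analysis.

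Let $\Omega_b$ be the event $\{\sup_k\|x^k\|<\infty\}$, and let $\mathcal L$ be the set of limit points of $\{x^k\}$.

**Lemma 4.** *Under Assumptions 1 and 2, almost surely on $\Omega_b$,*
$$\lim_{k\to\infty}\ \sup_{l>k}\ \frac{\big\|\sum_{j=k}^{l-1}e_j\big\|}{1+t_l-t_k}=0.$$

For $t\in[t_k,t_{k+1})$ put $X(t)=x^k$, $W(t)=w_k$ and $H(t)=H_k$.

**Lemma 5.** *Under Assumptions 1 and 2, the following holds almost surely on $\Omega_b$. We have $x^{k+1}-x^k\to0$. Every sequence $s_r\to\infty$ has a subsequence along which $X(s_r+\cdot)\to y$ uniformly on $[0,1]$ and $W(s_r+\cdot)\to w$ weakly in $L^2[0,1]$. The curve $y$ is Lipschitz and lies in $\mathcal L$. For almost every $t$,*
$$y'(t)=-\bar H(t)w(t),\qquad w(t)\in\operatorname{conv}\{\text{cluster values of }W(s_r+t)\}\subseteq\Phi(y(t)), \tag{4}$$
*where $\bar H(t)$ is symmetric positive definite.*

*Proof.* Both lemmas are proved in Appendix C. ∎

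We call such a pair $(y,w)$ a *limit curve*.

### 4.2 Convergence of the overall scheme

**Theorem 1.** *Under Assumptions 1–3, almost surely on $\Omega_b$:*

(i) *$\mathcal L$ contains a stationary point. If E-MFCQ holds at that point, it is feasible and is a KKT point.*

*If moreover $\mathcal L$ contains no degenerate point, for instance because E-MFCQ holds on $\mathcal L$, then:*

(ii) *$\mathcal L\subseteq S$ and $f(\mathcal L)=f(\mathcal L\cap Z)$. If $f(Z)$ has empty interior, then $f(x^k)$ converges. Whenever $f(x^k)$ converges, $\mathcal L\subseteq Z$, so every limit point is a KKT point.*

(iii) *There are finite random $\Lambda$ and $k_0$ such that*
$$\sum_{j=k}^{l-1}\eta_j\tau_j\lambda(x^j)\le1+\Lambda\sum_{j=k}^{l-1}\eta_j\qquad\text{for all }l>k\ge k_0. \tag{5}$$

For tame problems, the constraint qualification and the condition on $f(Z)$ can both be dropped. This is our main result.

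**Theorem 2.** *Let the problem be tame, and let Assumptions 1 and 2 hold. There is an at most countable set $\mathcal B\subset\mathbb R$, determined by $\mu$, $p$ and $(c_i,d_i)_{i\ge1}$, with the following property. For $B\notin\mathcal B$, almost surely on $\Omega_b$, exactly one of these alternatives holds:*

(I) *every limit point is feasible and is a KKT point of (1), $f(x^k)$ converges, and (5) holds;*

(II) *$V(x^k)$ converges to a positive number, and every limit point $x$ satisfies $0\in D_V(x)$.*

*Moreover, for almost every linear perturbation of the loss as in Lemma 3(c), the whole sequence $\{x^k\}$ converges in case (I).*

Only finitely many thresholds are exceptional for runs that stay in a given ball. Alternative (II) cannot be removed, since (1) need not be feasible.

**Corollary 1.** *Let $p=1$, let $\eta_k=\Theta(k^{-\gamma})$ with $0<\gamma\le1$, and let $\tau_k$ be eventually nondecreasing. On every run satisfying (5),*
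$$\frac1k\sum_{j=k}^{2k-1}\mu\Big\{\xi:\ \max_{i\ge1}c_i(x^j,\xi)>B\Big\}=O(1/\tau_k).$$
*If $\Xi$ is finite, all but a fraction $O(1/\tau_k)$ of the iterates $x^k,\dots,x^{2k-1}$ satisfy every constraint exactly.*

*Proof.* Both theorems and the corollary are proved in Appendix D. ∎

The schedule $\eta_k=1/k$, $\tau_k=k/\log^2k$ satisfies (3) and gives the rate $O(\log^2k/k)$, with a constant that depends on the run. When the batches are fresh draws from the population, this is an out-of-sample guarantee.

**Smooth problems with arbitrary $\mu$.** Suppose that $f$ is $C^n$, $u=\nabla f$, Assumption 3(b) holds and $S$ is definable. Partition $S$ into finitely many $C^n$ manifolds. A constraint that is active at $x$ is maximized at $x$ over the manifold containing $x$, so its gradient is normal to that manifold. KKT points are therefore critical points of the restrictions of $f$, and Sard's theorem shows that $f(Z)$ has measure zero. Theorem 1(ii) then shows that all limit points are KKT points whenever E-MFCQ holds on $\mathcal L$.

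**Relation to the earlier theorem.** Its KKT conclusion follows from Lemma 1(d), with E-MFCQ in place of E-LICQ. Indeed, $\mathbb E\|u(x^k)+\tau_kv(x^k)\|\to0$ gives $w_k\to0$ almost surely along a subsequence, so a bounded sequence has a stationary limit point. That hypothesis cannot give a statement about all limit points (Example 4).

## 5 Examples

In these examples $n=m=1$, $B=0$, $H_k=1$, $\beta=0$, and each batch has one sample.

**Example 1 (no finite penalty is exact).** Minimize $-x$ subject to $x-\xi\le0$, with $\xi$ uniform on $[0,1]$. The solution is $0$, E-MFCQ holds everywhere, and Theorem 1 shows that almost every bounded run converges to $0$.

On $[0,1]$ we have $V(x)=x^{p+1}/(p(p+1))$. Thus $P_\tau'=-1$ on $S$ for every $\tau$, and the aggregated problem $\min\{-x:V(x)\le0\}$ has no KKT point. The usual regularity conditions on the infeasible set, namely $|V'|\ge c$ for $p=1$ and $|V'|^2\ge cV$ for $p=2$, fail for every $c>0$.

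**Example 2 (the range of exponents is exact).** Minimize $-2x$ subject to $x\le0$. Take $p=1$, $\eta_k=(k+1)^{-\gamma_1}$ and $\tau_k=(k+1)^{\gamma_2}$, with $\gamma_1,\gamma_2\ge0$. Then
$$x^{k+1}=x^k+2\eta_k-\eta_k\tau_k\mathbf 1\{x^k>0\}.$$
Condition (3) reads $0<\gamma_2<\gamma_1\le1$. In this range the steps vanish and eventually point towards $0$, so the run is bounded and converges to $0$ by Theorem 1. Outside this range, convergence to $0$ fails:

- If $\gamma_1>1$, a run started far enough to the left stays away from $0$.
- If $\gamma_2=0$, a run started at $1$ is increasing.
- If $\gamma_2>0$ and $\gamma_1\le\min\{1,\gamma_2\}$, then $x^k>0$ infinitely often. At those times the step length $\eta_k(\tau_k-2)$ is eventually at least $1/2$.

**Example 3 (the logarithm is needed).** Let $\xi$ be uniform on $\{-1,1\}$, $c_0=0$, $c_1=1+\xi x$ and $p=2$. Start at $k=3$ in $[-1,1]$, with $\eta_k=1/k$ and $\tau_k=k/\log k$, so that $\eta_k\tau_k\log k=1$. Then
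$$x^{k+1}=\Big(1-\frac1{\log k}\Big)x^k-\frac{\xi_k}{\log k}\in[-1,1].$$
Here $S=\emptyset$, so the threshold is not exceptional, and $V=(1+x^2)/2$ on $[-1,1]$. The conclusion of Theorem 2 would give $x^k\to0$.

Choose $\lfloor2^r/r\rfloor$ disjoint blocks of $r$ consecutive indices in each interval $[2^r,2^{r+1})$. All samples in a given block equal $-1$ with probability $2^{-r}$. These events are independent and their probabilities have infinite sum, so almost surely infinitely many occur. Across each such block, $1-x^k$ is multiplied by at most $\exp(-r/((r+1)\log2))\le e^{-1/2}$. Hence $x^k\not\to0$.

**Example 4 (stationarity in expectation does not control all limit points).** Take the problem of Example 2 with $p=2$. Independently for each $k\ge1$, let $x^k=-1$ with probability $1/k$, and $x^k=2/\tau_k$ otherwise. Then $\mathbb E|P'_{\tau_k}(x^k)|=2/k$, yet the non-KKT point $-1$ is almost surely a limit point.

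## 6 Conclusions

The stochastic penalty method does not need to solve its subproblems. Under the schedule (3), it handles nonconvex and nonsmooth constraints imposed over an entire distribution. For tame problems and non-exceptional thresholds, its limit points are either all KKT points or all infeasible stationary points.

Like the earlier theorem, our results concern bounded runs. They do not cover random reshuffling or Adam with constant parameters, and they give no finite-sample bound on the KKT residual. Nonsmooth constraints over a continuum of data, without tameness, also remain open.

## Appendix A. Proof of the Properties of the Penalty Function

**Proof of Lemma 1.** (a) If $x\notin S$, some constraint is violated on a nonempty open subset of $\Xi$. This subset has positive measure, so $V(x)>0$ and $\lambda(x)>0$. Both functions vanish on $S$. Since $\psi'$ is lower semicontinuous, so is $\lambda$, by Fatou's lemma.

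(b) We recall why conservativity passes to integrals (cf. Bolte et al., 2023). Let $\varphi(z,\xi)$ be continuous. Let $E(z,\xi)$ be locally bounded with closed graph, and conservative for $\varphi(\cdot,\xi)$ for each $\xi$. Its support function $\sigma(z,\xi;h)=\max_{w\in E(z,\xi)}\langle w,h\rangle$ is upper semicontinuous. Put
$$\bar E(z)=\Big\{w:\ \langle w,h\rangle\le\int\sigma(z,\xi;h)\,d\mu\ \text{ for all }h\Big\}.$$
This map has convex values, and it has closed graph by Fatou's lemma. It therefore contains $\mathcal K[\int e(\cdot,\xi)\,d\mu]$ for every Borel selection $e$ of $E$.

Along a Lipschitz curve $z$, for every $\xi$,
$$\varphi(z(t),\xi)-\varphi(z(0),\xi)=\int_0^t\sigma(z,\xi;z')\,ds=-\int_0^t\sigma(z,\xi;-z')\,ds.$$
By Fubini's theorem, for almost every $t$ the derivative of $\int\varphi(z(t),\xi)\,d\mu$ equals both $\int\sigma(z,\xi;z')\,d\mu$ and $-\int\sigma(z,\xi;-z')\,d\mu$. For any $w\in\bar E(z(t))$, the number $\langle w,z'(t)\rangle$ lies between these two. So $\bar E$ is conservative.

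Applying this to $c_0$ gives the claim for $D_f$. By the chain rule, $(x,B)\mapsto\psi(c_i(x,\xi)-B)$ has the conservative field
$$\{\theta(d,-1):\ \theta\in\partial\psi(c_i(x,\xi)-B),\ d\in D_i(x,\xi)\},$$
where $\partial\psi$ is the convex subdifferential. Integrating and summing over $i$ gives the formula in (b). The same argument with $B$ fixed gives the claim for $D_V$.

(c) Since $\Xi$ is compact, $C$ has compact convex values and closed graph. For $y\notin S$, the vector $v(y)/\lambda(y)$ is the mean of a probability measure on $C(y)$, so it lies in $C(y)$. Hence $A(x)\subseteq C(x)$.

Near a point $x\notin S$, part (a) shows that $\lambda$ stays between two positive constants. The cluster values of $v$ and of $v/\lambda$ at $x$ are therefore positive multiples of one another. This relation passes to convex hulls.

(d) The graph of $\Phi$ is closed because $S$ is closed and $A$, $D_f$ are locally bounded with closed graphs. If $y_r\in S$, the quotient equals $u(y_r)$. Otherwise it equals
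$$\alpha_ru(y_r)+(1-\alpha_r)\frac{v(y_r)}{\lambda(y_r)},\qquad\alpha_r=\frac1{1+\tau_r\lambda(y_r)}. \tag{6}$$
This proves the claim when $x\in S$. When $x\notin S$, we have $\liminf\lambda(y_r)>0$. Then $\alpha_r\to0$, and the cluster values lie in $A(x)$. ∎

## Appendix B. Proof of the Tangency and Finiteness Properties

In Lemmas 6 and 7 the problem is tame. The graphs of $D_f$, $D_V$ and $(x,B)\mapsto A_B(x)$ are then definable over balls.

We use standard facts of o-minimal geometry: monotonicity, $C^1$ cell decomposition, definable choice, curve selection and dimension theory. Cell decomposition also gives the following *rectangle property*. Suppose a definable set $U\subseteq\mathbb R^2$ contains a segment $\{s\}\times(0,r(s))$, with $r(s)>0$, for each $s$ in an open interval. Then $U$ contains a rectangle $I\times(0,r_0)$, which can be chosen so that finitely many given definable maps on $U$ are $C^1$ there. It suffices to take a rectangle inside an open cell lying directly above the axis $r=0$.

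The next lemma is a version of Thom's $(a_f)$ condition (cf. Loi, 1998) with a moving threshold.

**Lemma 6.** *Let $s\mapsto(y(s),B(s))$ be a bounded definable curve with $y(s)\in S_{B(s)}$. For all but finitely many $s$,*
$$\langle a,y'(s)\rangle=B'(s)\qquad\text{for all }a\in A_{B(s)}(y(s)).$$

*Proof.* Otherwise the identity fails throughout an interval on which the curve is $C^1$. The identity is affine in $a$. We can therefore definably choose, for each $s$ in that interval, a cluster value $a(s)$ of $v_{B(s)}/\lambda_{B(s)}$ at $y(s)$ for which it fails.

Let $\Gamma_s$ be the graph of $v_{B(s)}/\lambda_{B(s)}$ over $\{x\notin S_{B(s)}:\|x-y(s)\|<1\}$. Curve selection gives a continuous path in $\Gamma_s$ tending to $(y(s),a(s))$. Along it, $V_{B(s)}$ is continuous, positive and tends to zero. So in every neighborhood of $(y(s),a(s))$, the points of $\Gamma_s$ realize all sufficiently small positive values of $V_{B(s)}$.

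Among the points of $\Gamma_s$ with $V_{B(s)}=r$, definably choose one, $(x(s,r),a(s,r))$, whose distance to $(y(s),a(s))$ is within $r$ of the infimum. For each $s$, it is defined for small $r>0$ and tends to $(y(s),a(s))$ as $r\downarrow0$. By the rectangle property, we may assume that it is $C^1$ on $I\times(0,r_0)$.

Differentiate $V_{B(s)}(x(s,r))=r$ in $s$ using Lemma 1(b), and divide by $\lambda>0$. This gives
$$\langle a(s,r),\partial_sx(s,r)\rangle=B'(s). \tag{7}$$
For each $r$ this holds for almost every $s$, and hence for every $s\in I$ by continuity.

We claim that $\partial_sx(s,r)\to y'(s)$ as $r\downarrow0$, for all but finitely many $s$. Let $g(s,r)$ be a coordinate of $x(s,r)-y(s)$. By monotonicity, $\lim_{r\downarrow0}\partial_sg(s,r)$ exists in $[-\infty,\infty]$, and it is definable in $s$. Suppose it is nonzero for infinitely many $s$. Then, up to a change of sign, it exceeds some $c>0$ on an interval. The rectangle property gives $\partial_sg>c$ on some $[s_1,s_2]\times(0,r_1)$ with $s_1<s_2$. Hence $g(s_2,r)-g(s_1,r)\ge c(s_2-s_1)$, which contradicts $g(s,r)\to0$. This proves the claim.

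Letting $r\downarrow0$ in (7) now gives $\langle a(s),y'(s)\rangle=B'(s)$ for some $s\in I$, contrary to the choice of $a(s)$. ∎

The next lemma follows the stratification argument of Bolte and Pauwels (2021).

**Lemma 7.** *Let $Y\subseteq\mathbb R^n$, $\varphi:Y\to\mathbb R$ and $E:Y\rightrightarrows\mathbb R^n$ be definable. Suppose that along each definable curve $y$ in $Y$, for all but finitely many $s$, we have $(\varphi\circ y)'(s)=\langle w,y'(s)\rangle$ for all $w\in E(y(s))$. Then $Y$ has a finite partition into definable $C^1$ submanifolds $\mathcal M$ on which $\varphi$ is $C^1$ and*
$$E(x)\subseteq\nabla_{\mathcal M}\varphi(x)+(T_x\mathcal M)^\perp\qquad\text{for all }x\in\mathcal M. \tag{8}$$

*Proof.* We use induction on $\dim Y$. Dimension zero is trivial. Partition $Y$ into $C^1$ cells on which $\varphi$ is $C^1$. In a cell $\mathcal M$ of top dimension, let $\mathcal M'$ be the definable set where (8) fails.

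Suppose $\mathcal M'$ has nonempty interior in $\mathcal M$. Definable choice and cell decomposition give a continuous selection $w$ of $E$ that violates (8) on an open subset of $\mathcal M$. At a point $x$ of this subset, choose $h\in T_x\mathcal M$ with $\langle w(x)-\nabla_{\mathcal M}\varphi(x),h\rangle\ne0$. A definable $C^1$ curve in $\mathcal M$ through $x$ with velocity $h$ then violates the hypothesis on an interval.

Hence $\dim\operatorname{cl}\mathcal M'<\dim Y$. Keep the manifolds $\mathcal M\setminus\operatorname{cl}\mathcal M'$ and apply the induction hypothesis to the rest of $Y$. ∎

Definable curves are piecewise $C^1$, and definable null subsets of $\mathbb R$ are finite. So Lemma 1(b) and Lemma 6, with $B$ constant, show that Lemma 7 applies for any closed ball $Q$ to both triples
$$(Y,\varphi,E)=(S\cap Q,\ f,\ D_f+\operatorname{cone}A)\qquad\text{and}\qquad(Y,\varphi,E)=(Q,\ V,\ D_V). \tag{9}$$
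For the first triple, every $a\in A(x)$ is a difference of two elements of $E(x)$. Thus (8) gives $A(x)\perp T_x\mathcal M$.

**Proof of Lemma 2.** In cases (a) and (b) of Assumption 3, for almost every $t$ the chain rule holds simultaneously for all the functions $c_i(y(\cdot),\xi)$, $i\ge1$. In case (a) this is because there are finitely many of them. In case (b) it holds wherever $y'(t)$ exists. If $(i,\xi)$ is active at such an interior time $t$, then $t$ maximizes $c_i(y(\cdot),\xi)$, so the derivative is zero. Hence $y'(t)\perp C(y(t))\supseteq A(y(t))$.

In case (c), take a ball $Q$ containing the curve and the partition for the first triple in (9). Each set $y^{-1}(\mathcal M)$ has at most countably many isolated points. At any other point $t$ of this set where $y'(t)$ exists, we have $y'(t)\in T_{y(t)}\mathcal M$, which is orthogonal to $A(y(t))$. ∎

**Proof of Lemma 3.** (a) By (8) and (9), the points in question are critical points of $f$, respectively $V$, on the manifolds of a finite partition. A definable $C^1$ function on a definable manifold has finitely many critical values.

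(b) The set of such thresholds is bounded: if $x\in S_B\cap Q$ and $A_B(x)\ne\emptyset$, then Lemma 1(c) shows that some constraint is active at $x$. The set is therefore definable. If it were infinite, it would contain an interval. Definable choice would then give $y(s)\in S_s\cap Q$ with $0\in A_s(y(s))$ on that interval. Lemma 6 with $B(s)=s$ would yield $0=1$.

(c) We count dimensions, as in Drusvyatskiy et al. (2016). Let $E=D_f+\operatorname{cone}A$ for the unperturbed problem. By (8), the graph of $E$ over $S\cap Q$ has dimension at most $n$. So the set of $q$ for which $\{x\in S\cap Q:q\in E(x)\}$ is infinite has dimension at most $n-1$, and hence measure zero. Every nondegenerate stationary point $x$ of the perturbed problem satisfies $q\in E(x)$. ∎

## Appendix C. Proof of the Tracking Properties

The scale $1/\log k$ is familiar from stochastic approximation with sub-Gaussian noise (Benaïm, 1999). The additional point here is that the conditional variance is controlled by the clock increment, however rare the violations are.

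**Proof of Lemma 4.** Fix $R$. Choose $M\ge1$ such that $\|d_i\|\le M$ for all $i$ and $\sum_{i\ge1}\psi'(c_i-B)\le M$ on $\{\|x\|\le R\}\times\Xi$. Put $\delta_k=\eta_k\tau_k$ and $L=4\kappa M^2$. On $\{\|x^k\|\le R\}$,
$$\|\eta_kH_kG_k\|\le2\kappa M^2\delta_k,\qquad\mathbb E\big[\|\eta_kH_kG_k\|\,\big|\,\mathcal F_k\big]\le\kappa Mh_k. \tag{10}$$
It follows that
$$\|e_k\|\le L\delta_k,\qquad\mathbb E\big[\|e_k\|^2\,\big|\,\mathcal F_k\big]\le L^2\delta_kh_k.$$

Fix $\varepsilon\in(0,1]$ and a unit vector $q$, and let $\rho=\varepsilon^2/(2L^2)$. For $j\ge2$ define the martingale differences
$$\bar e_j=\langle q,e_j\rangle\,\mathbf 1\{\|x^j\|\le R,\ \delta_j\le\rho/\log j\}.$$
Fix $k\ge2$ and set $\theta=2\varepsilon^{-1}\log k$. For $j\ge k$ we have $\theta|\bar e_j|\le\varepsilon/L\le1$. Since $e^s\le1+s+s^2$ for $|s|\le1$,
$$\mathbb E\big[e^{\theta\bar e_j}\,\big|\,\mathcal F_j\big]\le\exp\Big(\frac{\theta^2L^2\rho}{\log k}\,h_j\Big)=e^{\theta\varepsilon h_j}.$$
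So $\exp\big(\theta\sum_{j=k}^{l-1}(\bar e_j-\varepsilon h_j)\big)$, $l\ge k$, is a nonnegative supermartingale starting at $1$. The maximal inequality gives
$$\mathbb P\Big(\exists\,l>k:\ \sum_{j=k}^{l-1}\bar e_j\ge\varepsilon(1+t_l-t_k)\Big)\le e^{-\theta\varepsilon}=k^{-2}.$$
By the Borel–Cantelli lemma, almost surely only finitely many of these events occur.

Apply this with all integers $R$, all rational $\varepsilon\in(0,1]$ and all signed coordinate vectors $q$. On $\Omega_b$, for $R$ large, the indicators equal $1$ for all large $j$, by (3). The lemma follows. ∎

**Proof of Lemma 5.** Fix a bounded run for which Assumption 2 and the conclusion of Lemma 4 hold. Then $\|w_k\|\le M$ and $h_k\le(1+M)\delta_k\to0$. By (2), (10) and $\beta<1$, we have $x^{k+1}-x^k\to0$.

Set $z^k=x^k+\frac{\beta}{1-\beta}(x^k-x^{k-1})$. Then $z^k-x^k\to0$ and
$$z^{k+1}=z^k-\frac{h_kH_kw_k+e_k}{1-\beta}.$$
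Summing, and using Lemma 4 together with $h_k\to0$, we get
$$\lim_{s\to\infty}\ \sup_{t\in[0,1]}\Big\|X(s+t)-X(s)+\frac1{1-\beta}\int_s^{s+t}HW\Big\|=0. \tag{11}$$

Since $\|H_{k+1}-H_k\|\le\kappa h_k$, the piecewise linear interpolation of the $H_k$ on the clock is $\kappa$-Lipschitz. It differs from $H(t)$ by $o(1)$ as $t\to\infty$. By the Arzelà–Ascoli theorem and weak compactness, there is a subsequence along which $X(s_r)$ converges, $H(s_r+\cdot)/(1-\beta)\to\bar H\succeq\kappa^{-1}I$ uniformly, and $W(s_r+\cdot)\to w$ weakly.

The integrals in (11) are equi-Lipschitz in $t$ and converge pointwise along this subsequence. Hence $X(s_r+\cdot)$ converges uniformly to $y(t)=y(0)-\int_0^t\bar Hw$. Each $y(t)$ is a limit point of $\{x^k\}$.

For $q\in\mathbb Q^n$ and measurable $J\subseteq[0,1]$, weak convergence and Fatou's lemma give
$$\int_J\langle q,w(t)\rangle\,dt\le\int_J\limsup_r\langle q,W(s_r+t)\rangle\,dt.$$
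So for almost every $t$ we have $\langle q,w(t)\rangle\le\limsup_r\langle q,W(s_r+t)\rangle$ for all rational $q$, and then for all $q$. By separation, $w(t)$ lies in the convex hull of the cluster values of $W(s_r+t)$. These belong to the convex set $\Phi(y(t))$ by Lemma 1(d). ∎

## Appendix D. Proof of the Convergence of the Overall Scheme

We work under Assumptions 1–3, on a bounded run for which Lemma 5 holds. Since $x^{k+1}-x^k\to0$, the set $\mathcal L$ is compact and connected.

**Lemma 8.** *Let $(y,w)$ be a limit curve.*

(a) *$V\circ y$ is nonincreasing. If $V(y(0))=V(y(1))>0$, then $y$ is constant and equal to a stationary point.*

(b) *If $y$ lies in $S$, then $f\circ y$ is nonincreasing. If also $f(y(0))=f(y(1))$, then $y$ is constant and equal to a stationary point.*

*Proof.* By (4), for almost every $t$, either $w(t)=y'(t)=0$ or $\langle w(t),y'(t)\rangle<0$.

(a) At almost every $t$ with $y(t)\in S$, the nonnegative function $V\circ y$ vanishes and has zero derivative. At almost every other $t$, Lemma 1(b) and (c) show that $(V\circ y)'$ is a positive multiple of $\langle w,y'\rangle$. So $V\circ y$ is nonincreasing. If it is constant and positive, then $w=0$ almost everywhere. By (4), $y$ is then constant and $0\in\Phi(y(0))$.

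(b) Write $w(t)=\theta d+(1-\theta)a$ with $\theta\in[0,1]$, $d\in D_f(y(t))$ and $a\in A(y(t))$. If $A(y(t))$ is empty, take $\theta=1$ and omit the second term. Lemmas 1(b) and 2 give $\langle w,y'\rangle=\theta\,(f\circ y)'$ almost everywhere. So $(f\circ y)'<0$ almost everywhere on $\{w\ne0\}$, while $(f\circ y)'=0$ almost everywhere on $\{w=0\}$. We conclude as in (a). ∎

**Lemma 9.** *Suppose that either $\varphi=V$ and $\ell>0$, or $\varphi=f$ and $\mathcal L\subseteq S$. If $\ell\in\varphi(\mathcal L)$, some stationary point $x\in\mathcal L$ has $\varphi(x)=\ell$. If $\ell=\min_{\mathcal L}\varphi$, every $x\in\mathcal L$ with $\varphi(x)=\ell$ is stationary.*

*Proof.* We have $\varphi(\mathcal L)=[\ell_-,\ell_+]$, where $\ell_-$ and $\ell_+$ are the lower and upper limits of $\varphi(x^k)$.

Suppose first that $\ell=\ell_-=\varphi(x)$ with $x\in\mathcal L$. Choose $s_r\to\infty$ with $X(s_r)\to x$. The resulting limit curve starts at $x$ and stays in $\mathcal L$, so $\varphi(y(1))\ge\varphi(y(0))$. By Lemma 8, $x$ is stationary.

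Next let $\ell_-<\ell<\ell_+$. Choose $l_r\to\infty$ with $\varphi(x^{l_r})<\ell$ and $\varphi(x^{l_r})\to\ell_-$. Let $k_r$ be the first index after $l_r$ with $\varphi(x^{k_r})\ge\ell$. Since the increments vanish, $\varphi(x^{k_r})\to\ell$.

If $t_{k_r}-t_{l_r}\le1$ infinitely often, then $\varphi$ would rise from $\ell_-$ to $\ell$ along a limit curve obtained from $s_r=t_{l_r}$. This contradicts Lemma 8. So eventually $s_r:=t_{k_r}-1>t_{l_r}$, and therefore $\varphi(X(s_r))<\ell$. A limit curve obtained from these $s_r$ satisfies $\varphi(y(0))\le\ell=\varphi(y(1))$. By Lemma 8, $y(1)$ is stationary.

The remaining case $\ell=\ell_+>\ell_-$ follows by taking limits, since $\mathcal L$ is compact and the stationary set is closed by Lemma 1(d). ∎

**Proof of Theorem 1.** (i) Apply Lemma 9 to $V$ if $\mathcal L\not\subseteq S$, and to $f$ otherwise. If E-MFCQ holds at the resulting point, then it lies in $Z$.

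(ii) If $\mathcal L\not\subseteq S$, Lemma 9 gives an infeasible stationary limit point. Such a point is degenerate, which is excluded. So $\mathcal L\subseteq S$, and Lemma 9 gives $f(\mathcal L)=f(\mathcal L\cap Z)$. If $f(Z)$ has empty interior, the interval $f(\mathcal L)$ is a single point, so $f(x^k)$ converges. Whenever $f(x^k)$ converges, every point of $\mathcal L$ minimizes $f$ on $\mathcal L$. The last statement of Lemma 9 then gives $\mathcal L\subseteq Z$.

(iii) Put $\alpha(t)=\eta_k/h_k=1/(1+\tau_k\lambda(x^k))$ on $[t_k,t_{k+1})$. We claim that
$$\liminf_{s\to\infty}\int_s^{s+1}\alpha>0.$$
Otherwise there are $s_r\to\infty$ such that $\alpha(s_r+t)\to0$ for almost every $t\in[0,1]$. Extract a limit curve $(y,w)$. For each such $t$, the points $X(s_r+t)$ are eventually infeasible, and (6) shows that the cluster values of $W(s_r+t)$ lie in $A(y(t))$. By (4), $w(t)\in A(y(t))$ almost everywhere.

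Since $y$ lies in $\mathcal L\subseteq S$, Lemma 2 gives
$$0=\langle w,y'\rangle=-\langle w,\bar Hw\rangle\quad\text{almost everywhere}.$$
So $0\in A(y(t))$ for some $t$, and $\mathcal L$ contains a degenerate point. This contradiction proves the claim.

Choose $\Lambda$ such that $\int_s^{s+1}\alpha\ge1/\Lambda$ for all large $s$. For large $k$ and all $l>k$,
$$\sum_{j=k}^{l-1}\eta_j=\int_{t_k}^{t_l}\alpha\ \ge\ \frac{t_l-t_k-1}{\Lambda}.$$
Since $\sum_{j=k}^{l-1}\eta_j\tau_j\lambda(x^j)\le t_l-t_k$, this proves (5). ∎

**Proof of Theorem 2.** Let $\mathcal B$ be the set of thresholds $B$ for which $S_B$ contains a degenerate point. It is at most countable by Lemma 3(b). Fix $B\notin\mathcal B$.

By Lemmas 9, 1(c) and 3(a), the interval $V(\mathcal L)$ contains only finitely many positive numbers. It is therefore a single point, and $V(x^k)$ converges.

If the limit is positive, the last statement of Lemma 9 shows that all limit points are stationary. They are infeasible, so Lemma 1(c) gives (II).

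If the limit is zero, then $\mathcal L\subseteq S$, and $\mathcal L$ contains no degenerate point because $B\notin\mathcal B$. By Lemma 3(a), $f(Z)$ is at most countable. Theorem 1(ii) and (iii) now give $\mathcal L\subseteq Z$ and (I).

Finally, a linear perturbation of the loss preserves tameness and leaves $\mathcal B$ unchanged. For almost every such perturbation, Lemma 3(c) shows that $Z$ is finite in every ball. In case (I), the compact connected set $\mathcal L\subseteq Z$ is then a single point. ∎

**Proof of Corollary 1.** For $p=1$,
$$\lambda(x)=\sum_{i=1}^m\mu\{c_i(x,\cdot)>B\}\ \ge\ \mu\Big\{\max_{i\ge1}c_i(x,\cdot)>B\Big\}.$$
There are constants $b_1,b_2>0$ such that $b_1k^{-\gamma}\le\eta_j\le b_2k^{-\gamma}$ for $k\le j<2k$ and $k$ large. Taking $l=2k$ in (5) gives
$$b_1k^{-\gamma}\tau_k\sum_{j=k}^{2k-1}\lambda(x^j)\le1+\Lambda b_2k^{1-\gamma}\le(1+\Lambda b_2)\,k^{1-\gamma}.$$
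This proves the first claim. If $\Xi$ is finite, every infeasible point satisfies $\lambda(x)\ge\min_{\xi\in\Xi}\mu\{\xi\}>0$, which gives the second. ∎
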